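# A Sharp Checkpoint-Variance Threshold for Zeroth-Order SPIDER in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order SPIDER methods periodically reset their gradient estimate at a checkpoint. The random-direction variant of PF-VRZO uses one direction for this reset and is reported to need $\widetilde O(d\sqrt n\,\epsilon^{-2})$ function queries. We disprove that guarantee and locate the number of directions at which variance reduction starts to work.

Let $H=L\Delta/\epsilon^2$, and let $\theta$ be the relative variance of the usual unbiased checkpoint with $k$ random directions. Suppose that $\theta\ge1+\delta$ for a fixed $\delta>0$, that $H$ is large, that the smoothing radii are small, and that $d\gtrsim H^4\log^6(nd)$. We prove that $\widetilde\Omega(ndH)$ queries are then necessary, which is the cost of zeroth-order gradient descent. For $k\ge3$ this holds for every adaptive choice of nonnegative step sizes, batch sizes and epoch lengths. For $k\le2$ it holds if the sum of the step sizes at most doubles between epochs, as in PF-VRZO.

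If instead $\theta\le1-\delta$ and $k\le 2d$, then $\widetilde O(nd+d\sqrt nH)$ queries suffice. The transition lies at $k\approx d/2$ for orthonormal directions and at $k\approx d$ for independent ones.

## 1 Introduction

The problem studied here is to find $x$ with $\|\nabla f(x)\|\le\epsilon$ for a smooth, possibly nonconvex finite sum

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

A query returns one value $f_i(x)$. Write $H=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ bounds the initial gap. Zeroth-order gradient descent uses $O(ndH)$ queries (Nesterov & Spokoiny, 2017). Recursive variance reduction lowers the leading factor $n$ to $\sqrt n$ (Fang et al., 2018; Ji et al., 2019), using checkpoints that cost about $nd$ queries each.

The PF-VRZO paper, cited below as [PF], proposes two parameter-free methods. Its Algorithm 1 uses all $d$ coordinates at a checkpoint. Its Algorithm 2 uses one random direction, and the same complexity is stated for both. This raises two questions.

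> **Q1.** Can a better step size rule give a checkpoint with few directions the benefit of variance reduction?

**A1.** Not in high dimension with small smoothing radii. If the relative variance of the checkpoint is bounded away from one from above, every nonnegative step size rule needs $\widetilde\Omega(ndH)$ queries. For one or two directions we require a growth condition on the steps, which PF-VRZO satisfies.

> **Q2.** Does the benefit appear gradually as directions are added?

**A2.** No. Once the relative variance is bounded away from one from below, the whole $\sqrt n$ gain is available.

**Table 1.** Query complexity. Lower bounds marked † require the hypotheses of Theorem 1.

| Checkpoint | Steps | Complexity |
|---|---|---|
| One direction, as reported in [PF] | PF-VRZO | $\widetilde O(d\sqrt n\epsilon^{-2})$, refuted by Proposition 1 |
| $k\le2$ | epoch sums at most double | $\widetilde\Omega(ndH)$† and $O(ndH)$ |
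| $k\ge3$, $\theta\ge1+\delta$ | any nonnegative rule | $\widetilde\Omega(ndH)$† and $O(ndH)$ |
| $k\le2d$, $\theta\le1-\delta$ | constant | $\widetilde O(nd+d\sqrt nH)$ |

Our contributions are the following.

- **A lower bound against adaptive tuning.** Theorem 1 allows a method to know all problem constants and to select each step after seeing its gradient estimate.
- **A sharp threshold.** Theorem 2 matches the lower bound up to logarithms and shows that its variance condition cannot be lowered below one. Within this class of methods, orthogonalizing the same number of directions can save a factor $\sqrt n/\log n$.
- **Consequences for PF-VRZO.** A convex example disproves Theorem 2 of [PF]. Correcting the estimate at checkpoints, instead of resetting it, restores the reported rate up to an additive $O(nd)$ queries.

## 2 Preliminaries

**Notation.** Norms are Euclidean, $\ell=\log(nd)$, and $\widetilde O,\widetilde\Omega$ hide logarithmic factors. We fix $\delta\in(0,1/2]$. The positive constants $c,C$ depend only on $\delta$ and may change between occurrences.

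**Assumption 1 (Lipschitz gradient).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Boundedness).** $f(x_0)-\inf f\le\Delta$.

## 3 The threshold for variance reduced zeroth-order methods

### 3.1 Zeroth-order gradient estimators

Put $\partial_\mu f(x;\rho)=(f(x+\mu\rho)-f(x))/\mu$ and $\bar\nabla_\mu f(x)=\sum_{j=1}^d\partial_\mu f(x;\mathbf e_j)\mathbf e_j$. A checkpoint spends $n(k+1)$ queries to set

$$v_t=\frac dk\sum_{j=1}^k\partial_\mu f(x_t;\rho_j)\rho_j. \tag{Checkpoint}$$

Its fresh directions are either independent uniform unit vectors or a uniformly random orthonormal frame. In the limit $\mu\to0$, the estimate is unbiased and has variance $\theta\|\nabla f(x_t)\|^2$, where

$$\theta=\frac{d-1}k\quad\text{(independent)},\qquad \theta=\frac dk-1\quad\text{(orthonormal)}.$$

### 3.2 Variance reduction with arbitrary adaptive parameters

Between checkpoints, a method may use either recursion below:

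$$v_t=v_{t-1}+\frac db\sum_{j=1}^b\big[\partial_\mu f_{i_j}(x_t;\rho_j)-\partial_{\mu'}f_{i_j}(x_{t-1};\rho_j)\big]\rho_j, \tag{Random}$$

$$v_t=v_{t-1}+\frac1b\sum_{j=1}^b\big[\bar\nabla_\mu f_{i_j}(x_t)-\bar\nabla_{\mu'}f_{i_j}(x_{t-1})\big]. \tag{Coord}$$

The indices and unit vectors here are fresh, independent and uniform.

**Definition 1.** A *$k$-direction recursive method* fixes one of the two checkpoint designs and begins with a checkpoint. At iteration $t$ it chooses one of the three updates, with its batch size and radii, and computes $v_t$. It then chooses $\gamma_t\ge0$ and sets $x_{t+1}=x_t-\gamma_tv_t$. Each choice may depend measurably on everything observed so far, on private randomness, and on $n,d,L,\Delta,\epsilon$. An *epoch* consists of a checkpoint and the iterations before the next one.

**Assumption 3 (Small radii).** If $\bar\mu_t$ is the largest radius used at iteration $t$, then $dL\sum_t\bar\mu_t\le\delta\epsilon/500$ in each epoch.

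A finite difference is within $L\mu/2$ of the directional derivative. Let $v_t^0$ be the estimate obtained by using directional derivatives along the actual iterates. Assumption 3 gives

$$v_t=v_t^0+\zeta_t,\qquad\|\zeta_t\|\le\delta\epsilon/500. \tag{2}$$

**Assumption 4 (Step growth, needed only for $k\le2$).** The sum of the step sizes in an epoch is at most twice the sum in the preceding epoch.

Any nonincreasing step sizes with a fixed epoch length satisfy Assumption 4.

### 3.3 Relative variance above one

Set $\tau=\delta/1000$ and $Q=nd^2$. Given orthonormal vectors $u_1,\dots,u_K$, let $P$ be the projection onto their orthogonal complement. For $0\le j\le K$, define

$$p_j=u_1+\dots+u_j,\qquad G_j=\{x:\|x-p_j\|\le0.4\}.$$

We call $G_j$ a *gate*. The analysis has three parts, all proved in Appendix C. The first constructs a function with small gradients only in the last gate.

**Lemma 1 (Part I).** The function $f$ in (4) has an $L_0$-Lipschitz gradient, where $L_0\ge1$ depends only on $\delta$, and $f(0)-\inf f\le3K\tau^{-2}$. Moreover,

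$$\|\nabla f\|\ge1-21\tau\ \text{ outside }G_K,\qquad \|P\nabla f\|\le1+19\tau\ \text{ and }\ |\langle u_i,\nabla f\rangle|\le C\ \text{ everywhere}.$$

The two constants near one explain the threshold. A checkpoint with $\theta>1$ typically makes an error larger than any transverse gradient available to cancel it.

For the next two lemmas, take $f_i=f$, $x_0=0$, $\theta\ge1+\delta$ and $d\ge CK^4\ell^6$. Assume that $dL_0\sum_t\bar\mu_t\le\tau$ in each epoch. Stop the run after $Q$ queries, and let $t_j$ be the first time an iterate lies in $G_j$, with $t_j=\infty$ if none does.

**Lemma 2 (Part II).** Let the frame $(u_i)$ be uniformly random. With probability at least $0.95$, either $t_K=\infty$ or $t_0<t_1<\dots<t_K$.

Group the epochs into consecutive *blocks* of

$$m=\max\{1,\lfloor c_1d/(k\ell^3)\rfloor\}$$

epochs, where $c_1>0$ is a small constant depending on $\delta$.

**Lemma 3 (Part III).** Impose Assumption 4 if $k\le2$. For every fixed frame, the following holds with probability at least $0.95$. Suppose that $t\le t_K$, that $x_t$ lies in a gate, and that iteration $t-1$ belongs to one of the first $K$ blocks. If that block starts at iteration $t'$, then

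$$\sum_{r=t'}^{t-1}\gamma_r\max_i|\langle u_i,v_r\rangle|\le C.$$

**Theorem 1 (Lower bound).** There are $c,C>0$, depending only on $\delta$, with the following property. Suppose that

$$\theta\ge1+\delta,\qquad H\ge C,\qquad d\ge CH^4\ell^6.$$

Consider any $k$-direction recursive method satisfying Assumption 3, and also Assumption 4 if $k\le2$. There is an instance satisfying Assumptions 1 and 2 on which, with probability at least $0.9$, every iterate computed from the first

$$c\,\frac{nd\,L\Delta}{\epsilon^2\log^3(nd)}$$

queries has $\|\nabla f(x_t)\|>\epsilon$. If $k\ge d/10$, the logarithmic factor in this count can be omitted.

*Proof.* Take $K=\lfloor\tau^2H/(12L_0)\rfloor$ and $\lambda=2\epsilon L_0/L$. Let every component be $2\epsilon\lambda f((x-x_0)/\lambda)$, with $f$ from Lemma 1. Assumptions 1 and 2 hold. After undoing the scaling, Assumption 3 becomes the radius condition of Lemmas 2 and 3, and every $\epsilon$-stationary point lies in $G_K$.

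By averaging, there is a fixed frame for which the conclusions of both lemmas hold with probability at least $0.9$. Suppose that they hold and that $t_K<\infty$. Between $t_j$ and $t_{j+1}$, the coordinate $\langle u_{j+1},x\rangle$ increases by at least $0.2$. By Lemma 3, each of the first $K$ blocks therefore produces at most a constant number of first visits.

Since $K$ is large, reaching $G_K$ takes at least $cKm$ checkpoints, and hence at least $cnkmK$ queries. Finally, $km\ge\max\{k,c_1d/(2\ell^3)\}$, and the asserted budgets are below $Q$. ∎

### 3.4 Matching bound and relative variance below one

**Theorem 2 (Upper bounds).** Suppose that Assumptions 1 and 2 hold, $H\ge1$, $nd\ge3$ and $k\le2d$. A $k$-direction recursive method satisfying Assumption 3 achieves $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\epsilon^2$:

1. with $O(ndH)$ queries for any $\theta$, while also satisfying Assumption 4;
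2. with at most $C(nd\ell+d\sqrt nH)$ expected queries if $\theta\le1-\delta$.

The proof is in Appendix D.1.

**Remark 1 (Discussion on the complexity).** Take $H=\sqrt n$, $d=n^3$ and $k=\lfloor3d/4\rfloor$, with $n$ large. Orthonormal checkpoints have $\theta\approx1/3$ and permit $O(nd\log n)$ queries. Independent checkpoints have $\theta\approx4/3$ and, under Assumption 3, require $\Omega(n^{3/2}d)$. Markov's inequality and a constant change in $\epsilon$ put both statements under the same success criterion.

**Remark 2 (Scope).** Theorem 1 is a bound for the methods of Definition 1, not for the function-value oracle. Its hard instance has identical components, so the obstruction comes from sampling directions rather than data.

## 4 Application to PF-VRZO

Algorithm 2 of [PF] has $k=b=1$, epoch length $n$, and

$$\gamma_t=\Big[d\sqrt n\Big(\sqrt n+\sum_{s\le t}\|v_s\|^2\Big)\Big]^{-1/2},\qquad\mu_t=\frac1{(t+1)d\sqrt n}. \tag{3}$$

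It uses (Random) with radii $\mu_t,\mu_{t-1}$. We take its directions on the unit sphere, as the text of [PF] specifies.

### 4.1 Failure of the reported guarantee

The proof of Lemma D.5 in [PF] treats the estimation error at a checkpoint as zero. For one direction, its variance is about $(d-1)\|\nabla f\|^2$. The resulting theorem fails even for convex functions.

**Proposition 1.** For all $n,d$ and $T\ge d^2\sqrt n$, there is a convex instance with $\Delta=1$ and $L=d^2\sqrt n/(96T)$ on which Algorithm 2 of [PF] satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\ge\frac{d\,n^{1/4}}{24\sqrt T}.$$

On these instances, Theorem 2 of [PF] asserts the upper bound $n^{1/4}T^{-1/2}(\sqrt d+1+o(1))$ as $T\to\infty$. It is therefore false for every $n$ and every $d\ge625$.

Theorem 1 shows that retuning does not solve the problem. The radii in (3) satisfy Assumption 3 with $\delta=1/2$ whenever $\epsilon\ge1000L(2+\log n)/\sqrt n$. If also $H\ge C$ and $d\ge CH^4\ell^6$, the algorithm needs $\widetilde\Omega(ndH)$ queries with *any* nonincreasing adaptive step sizes.

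### 4.2 Correcting the estimate instead of resetting it

Keep (3), and initialize $v_0=\bar\nabla_{\mu_0}f(x_0)$. At every $t\ge1$, compute $\tilde v_t$ by the algorithm's (Random) update. If $n\nmid t$, put $v_t=\tilde v_t$. Otherwise draw a fresh unit direction $\rho'$ and put

$$v_t=\tilde v_t+\big(\partial_{\mu_t}f(x_t;\rho')-\langle\tilde v_t,\rho'\rangle\big)\rho'.$$

This is the sketch-and-project update of SEGA (Hanzely et al., 2018). It lies outside Definition 1, and the method still needs only $n$ and $d$ as inputs.

**Proposition 2.** Under Assumptions 1 and 2, this method makes $O(nd+T)$ queries in $T$ iterations and, for an absolute constant $C$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\frac{Cn^{1/4}}{\sqrt T}\Big(1+\sqrt d\,\Delta+\sqrt d\,L\log(2+dL)\Big).$$

Both propositions are proved in Appendix D.

## 5 Conclusion

In high dimension and with small radii, the benefit of recursive variance reduction appears when the relative variance of the checkpoint drops below one. We have not optimized the dimension requirement or the logarithms. The lower bound does not cover unrestricted step rules for $k\le2$, biased checkpoints, momentum across epochs, or SVRG-type inner updates.

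## A Related work

### A.1 Zeroth-order optimization

The recursive estimator comes from SARAH (Nguyen et al., 2017) and SPIDER. The step size in (3) follows Kavis et al. (2022). MeZO-SVRG (Gautam et al., 2024) also uses one checkpoint direction, but its inner update is outside our class.

Berahas et al. (2022) study how many directions make the relative error of one estimate smaller than one. That condition is unnecessary for plain descent, as Theorem 2(1) recalls; see also Kozak et al. (2021). Theorem 1 shows that the same boundary governs the gain from recursive variance reduction.

Theorem 2(2) adapts the analysis of PAGE (Li et al., 2021). Accumulating directional information, as in Proposition 2, is an established technique (Hanzely et al., 2018; Zhang & Tang, 2026; Chayti et al., 2026).

### A.2 Lower bounds

Known high-dimensional oracle bounds include $\Omega(n+\sqrt nH)$ component gradients (Peng et al., 2026a) and $\Omega(dH)$ exact function values (Xia & Yuan, 2026; for deterministic methods, Peng et al., 2026b). An oracle bound cannot yield Theorem 1, since coordinate checkpoints beat it. Guillaume & Chhor (2026) prove a method-specific lower bound for zeroth-order SGD with constant steps on quadratics.

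Hiding a chain by a random rotation follows Woodworth & Srebro (2016) and Carmon et al. (2020), and our chain uses the product form of the latter. We add localized gates and a nearly exact bound on the transverse gradient. Part III draws on the idea that a high-dimensional random walk keeps the origin outside its convex hull for a long time (Tikhomirov & Youssef, 2017). We prove the adaptive estimate that we need.

## B Useful facts

Throughout Appendices B and C, $d$ is sufficiently large. If $\omega$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, and $\|w\|\le1$, then the standard spherical cap bound gives

$$\Pr(|\langle w,\omega\rangle|>s)\le2e^{-ds^2/4}. \tag{B.0}$$

Let $\varrho$ be a coordinate of a uniform unit vector in $\mathbb R^d$, and set $Y=d\varrho^2(1-\varrho^2)$. We use the standard facts $\Pr(|\varrho|\le s)\le\sqrt d\,s$ and $\mathbb EY=1-3/(d+2)$. By (B.0), $d\varrho^2$ and $Y$ have bounded subexponential norms.

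**Lemma B.1 (Martingale bound).** Let $X_j$ be Euclidean martingale differences with $\mathbb E_{j-1}e^{\|X_j\|/\sigma_j}\le2$, where $\sigma_j$ is predictable and $X_j=0$ if $\sigma_j=0$. With probability at least $1-Q^{-10}$,

$$\Big\|\sum_{j\le r}X_j\Big\|\le C\ell V$$

for all $r$ and all $V\in[Q^{-30},Q^{30}]$ such that $\sum_{j\le r}\sigma_j^2\le V^2$.

*Proof.* Pinelis (1994, Theorem 3.1) shows that if $\sum_j\mathbb E_{j-1}(e^{\lambda\|X_j\|}-1-\lambda\|X_j\|)\le b$ almost surely, then $\Pr(\sup_r\|\sum_{j\le r}X_j\|\ge s)\le2e^{b-\lambda s}$.

Fix $V$, stop before $\sum\sigma_j^2$ exceeds $V^2$, and take $\lambda=1/V$. The exponential series bounds the $j$th summand by $\sigma_j^2/V^2$, so we may take $b=1$. A union bound over $O(\ell)$ dyadic values of $V$ completes the proof. ∎

**Lemma B.2 (Weighted lower tail).** Let $Y_j$ be fresh copies of $Y$, and let $b_j\ge0$ be predictable. For fixed $\lambda>0$ and $p\in(0,1)$, with probability at least $1-p$,

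$$\prod_{j\le r}(1+\lambda b_j/12)\le p^{-2}\exp\Big(2\lambda\sum_{j\le r}b_jY_j\Big)\quad\text{for all }r.$$

*Proof.* If $Y\le x$, then $\varrho^2\le2x/d$ or $1-\varrho^2\le2x/d$. In the second case, another fixed coordinate has square at most $2x/d$. Hence $\Pr(Y\le x)\le\sqrt{8x}$, so $Y$ stochastically dominates $U^2/8$ for $U$ uniform on $[0,1]$. Since $e^{-x}\le(1+2x/3)^{-3/2}$,

$$\mathbb Ee^{-\lambda Y}\le\int_0^1(1+\lambda u^2/12)^{-3/2}du=(1+\lambda/12)^{-1/2}. \tag{B.1}$$

Apply Ville's inequality to the supermartingale $\prod_{j\le r}(1+\lambda b_j/12)^{1/2}e^{-\lambda b_jY_j}$. ∎

Two scalars describe a checkpoint at gradient $g\ne0$. Put $\varrho_j=\langle\rho_j,g\rangle/\|g\|$, $\beta=\sum_j\varrho_j^2$ and $Y_j=d\varrho_j^2(1-\varrho_j^2)$. Define

$$\alpha=\frac dk\beta-1,\qquad W^2=\begin{cases}dk^{-2}\sum_jY_j&\text{(independent)},\\ (d/k)^2\beta(1-\beta)&\text{(orthonormal)}.\end{cases}$$

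Their law does not depend on $g$. They are therefore independent and identically distributed across epochs, after adding independent copies for epochs that never occur.

**Lemma B.3 (Checkpoint law).** Suppose that $\theta>1$.

1. With probability at least $1-Q^{-10}$, we have $|\alpha|\le C\ell$ and, if $k\ge C\ell$, also $|\alpha|\le\tau$ and $W^2\ge(1-\tau)\theta$.
2. For all $x>0$, $\Pr(W^2\le x\theta)\le Cx^{\min\{k,3\}/2}$.

*Proof.* For independent directions, $W^2/\theta\ge k^{-1}\sum Y_j$, and Bernstein's inequality gives (1). By (B.1) with $\lambda=1/(kx)$, the probability in (2) is at most $e(1+1/(12kx))^{-k/2}$. This expression decreases in $k$, which gives (2).

For orthonormal directions, $k<d/2$ and

$$\frac{W^2}\theta=\frac\beta{k/d}\cdot\frac{1-\beta}{1-k/d}.$$

Dasgupta & Gupta (2003, Lemma 2.2) bound the lower tail of the first factor at $x<1$, and its upper tail at $x>1$, by $(xe^{1-x})^{k/2}$. The same holds for the second factor with $d-k$ in place of $k$. This gives (1). One factor is always at least $1/2$, so the probability in (2) is at most $2(2ex)^{k/2}$ when $2ex\le1$. For larger $x$, (2) is trivial. ∎

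## C Proof of the lower bound

### C.1 Part I

Write $[s]=\min\{1,\max\{0,s\}\}$, $a=\tau^6/(2K)$ and $R=K\tau^{-4}$. Define

$$A(s)=1+\int_{-1}^s(1-|r|)_+\,dr,\qquad B(s)=3s^2-2s^3,\qquad\chi(s)=1-B([12s-3]).$$

Then $1\le A\le2$ and $|\chi'|\le18$. Also $\chi(s)=1$ for $s\le1/4$ and $\chi(s)=0$ for $s\ge1/3$.

Let $z_i=\langle u_i,x\rangle$ and $w_i=[z_i-a]$, with $z_0=0$ and $w_{K+1}=0$. Put

$$q=x-\sum_{i=1}^Kw_iu_i,\qquad h=\Big(\|q\|^2+2a\sum_{i=1}^Kw_i+\tau^6\Big)^{1/2},\qquad F=-\tau^{-2}\sum_{i=1}^KA(z_{i-1})B(w_i).$$

With $\kappa=\chi(\|x\|/R)$, the hard function is

$$f(x)=(1-\kappa)\|x\|+\kappa(h+F)-\sum_{j=0}^{K-1}\chi(\|x-p_j\|)\,\tau\tanh(z_{j+1}/\tau). \tag{4}$$

The terms of the last sum, which we call bumps, have disjoint supports.

*Proof of Lemma 1.* **Gap and smoothness.** We have $f(0)=\tau^3$ and $f\ge-2K\tau^{-2}-\tau$, which gives the gap.

Differentiating in each coordinate gives $\nabla h=q/h$. This is $2\tau^{-3}$-Lipschitz, because $q$ is $1$-Lipschitz and $h\ge\max\{\|q\|,\tau^3\}$. The function $F$ is continuously differentiable, with a piecewise tridiagonal Hessian whose entries are bounded by $C$. Each bump has a $C$-Lipschitz gradient.

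Next, $|h-\|x\||\le2\sqrt K$. Thus, on $\|x\|\ge R/4$, the function $h+F-\|x\|$ has magnitude at most $CK$ and gradient norm at most $C\sqrt K$. The first two derivatives of $\kappa$ are $O(R^{-1})$ and $O(R^{-2})$. The product rule now gives a constant $L_0$ independent of $K$ and $d$.

**Upper bounds on the gradient.** We can write

$$\nabla f=q/h-\sum_i\psi_iu_i+e,$$

where

$$\psi_i=\kappa\tau^{-2}\big(A(z_{i-1})B'(w_i)+A'(z_i)B(w_{i+1})\big)+\chi(\|x-p_{i-1}\|)\operatorname{sech}^2(z_i/\tau)\in[0,C].$$

The remainder $e$ has three parts:

- $(1-\kappa)(x/\|x\|-q/h)$, of norm at most $12\sqrt K/R$;
- $(h+F-\|x\|)\nabla\kappa$, of norm at most $36(\sqrt K+K\tau^{-2})/R$;
- the term from differentiating a bump's cutoff, of norm at most $18\tau$.

Hence $\|e\|\le84\tau^2+18\tau\le19\tau$. Both upper bounds follow.

**Lower bound on the gradient.** If $z_i\ge1+a$, then $\psi_i=0$. Otherwise $\langle u_i,q\rangle\le a$. Remove from $q/h$ its positive components along the $u_i$ of the second kind. This changes it by at most $a\sqrt K/\tau^3\le\tau/2$, and the result has nonpositive inner product with $\sum\psi_iu_i$. Therefore

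$$\|\nabla f\|\ge\max\{\|q\|/h,\|\psi\|\}-20\tau.$$

It remains to show that the maximum is at least $1-\tau$ outside $G_K$. Since $h^2\le\|q\|^2+2\tau^6$, this holds if $\|q\|\ge\tau^2$. We may thus assume $\|q\|<\tau^2$ and $\|\psi\|<1$. Then $\|x\|\le\sqrt K+1$, so $\kappa=1$.

Round each $w_i$ to a nearest $\bar w_i\in\{0,1\}$. Because $B'(w_i)\ge3|w_i-\bar w_i|$, we obtain $\|x-\sum\bar w_iu_i\|\le2\tau^2$. The pattern $\bar w_i=0$, $\bar w_{i+1}=1$ would give $\psi_i\ge\tau^{-2}/4>1$. Hence $\sum\bar w_iu_i=p_j$ for some $j$. Outside $G_K$ we have $j<K$, and then $\psi_{j+1}\ge\operatorname{sech}^2(2\tau)\ge1-\tau$. ∎

### C.2 Part II

*Proof of Lemma 2.* For $j<K$, define $f^{(j)}$ by setting $w_i=0$ for $i>j$ in (4) and deleting the bumps centered at $p_j,\dots,p_{K-1}$. This function depends only on $u_1,\dots,u_j$.

Call $x$ *$j$-blind* if $|\langle u_i,x\rangle|\le(a/R)\|x\|$ for all $i>j$. If $x$ is $j$-blind and $\|x-p_j\|\ge1/3$, then $f(x)=f^{(j)}(x)$. Indeed, both equal $\|x\|$ when $\|x\|\ge R/3$. Otherwise $|z_i|\le a$ for all $i>j$, and every deleted term vanishes.

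Run the method on each $f^{(j)}$ for at most $Q$ queries, with the same random seed as on $f$. Given the seed and $u_1,\dots,u_j$, this run is fixed, while each later $u_i$ is uniform on a sphere in a subspace of dimension $d-j$. By (B.0), all its iterates and query points are $j$-blind, simultaneously for all $j$, except with probability

$$CK^2Q\exp\big(-\tau^{20}d/(16K^4)\big)\le0.05.$$

Before $t_j$, every query of the true run is within $\tau$ of an iterate outside $G_j$. Its distance from $p_j$ thus exceeds $1/3$. By induction, the runs on $f$ and $f^{(j)}$ have the same iterates through time $t_j$. These iterates are $j$-blind, whereas no point of $G_{j+1}$ is. Consequently $t_{j+1}<\infty$ implies $t_j<t_{j+1}$. ∎

### C.3 Part III

Fix the frame and stop the run at $t_K$. Every checkpoint gradient $g$ then has $\|g\|\ge1-21\tau$.

Suppose that a vector $y$ is known before a uniform unit vector $\rho$ is drawn. Let $\varrho$ be the component of $\rho$ along $y$, using any axis if $y=0$. Then

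$$(d\rho\rho^\top-I)y=(d\varrho^2-1)y+\sqrt{dY}\,\|y\|\,\omega, \tag{5}$$

where $\omega$ is a uniform unit vector perpendicular to that axis and is independent of $\varrho$.

The error $v_t^0-\nabla f(x_t)$ evolves as follows.

- An independent checkpoint sets it to a sum of $k$ terms (5) with $y=g/k$.
- An orthonormal checkpoint sets it to $\alpha g+W\|g\|\omega$. By rotational invariance, $\omega$ is uniform on the unit sphere of $g^\perp$ and independent of $\beta$.
- (Random) adds $b$ terms (5) with $y=(\nabla f(x_t)-\nabla f(x_{t-1}))/b$.
- (Coord) leaves it unchanged.

List the perpendicular terms of one epoch as $s_j\omega_j$, $j\ge1$, revealing each $s_j\ge0$ before $\omega_j$. Set

$$M(r)=\sum_{j\le r}s_j\omega_j,\qquad N(r)^2=\sum_{j\le r}s_j^2.$$

Let $M_t,N_t$ be their values once $v_t$ has been computed. Let $\Lambda_t$ be the sum of the terms $(d\varrho_j^2-1)y_j$ from the epoch's (Random) updates so far. Then

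$$v_t=M_t+\nabla f(x_t)+\alpha g+\Lambda_t+\zeta_t,\qquad\|\zeta_t\|\le\tau,\qquad N_t\ge W\|g\|. \tag{6}$$

We use two sets of parameters.

| Case | Range | $D$ | $\nu$ | Failure probability |
|---|---|---|---|---|
| 1 | $k\ge C\ell$ | $1+22\tau$ | $C\ell d^{-1/4}$ | $C\ell d^{-1/4}$ |
| 2 | any $k$ | $C\ell^{3/2}$ | $C\ell d^{-1/2}$ | $CQ^{-8}$ |

**Lemma C.1 (One epoch).** Condition on the history before an epoch, and let $S$ be a vector determined by that history. In either case, the following statements hold except with the listed probability. Throughout the epoch,

$$\|P(v_t-M_t)\|\le D+\nu N_t,\qquad\max_i|\langle u_i,v_t\rangle|\le CD+2\nu N_t,\qquad|\langle S,M_t\rangle|\le\nu\|S\|N_t. \tag{7}$$

Moreover, simultaneously for all nonnegative weights $\gamma_t$, the vector $E=\sum_t\gamma_tPM_t$ satisfies

$$\|E\|\ge(1-22\tau)W\sum_t\gamma_t,\qquad\sum_t\gamma_tN_t\le C\sqrt\ell\,\|E\|. \tag{8}$$

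*Proof.* **Range of $N$.** There are at most $Q$ increments, and $\|\nabla f\|\le C\sqrt K$ gives $s_j\le d^2$. By Lemma B.3(2) and $\Pr(Y\le x)\le\sqrt{8x}$, we have $s_1\ge Q^{-12}$ except with probability $CQ^{-11}$. We may therefore assume $Q^{-12}\le N(r)\le Q^2$ for all $r\ge1$.

**Perpendicular terms.** Put $\eta=C\ell/\sqrt d$. By (B.0) and Lemma B.1, except with probability $CQ^{-8}$, the following hold for all $j\le r$ and $w\in\{S,u_1,\dots,u_K\}$:

$$|\langle w,M(r)\rangle|\le\eta\|w\|N(r),\qquad|\langle M(j),M(r)-M(j)\rangle|\le\eta\|M(j)\|N(r), \tag{9}$$

$$\big|\|M(r)\|^2-N(r)^2\big|\le\eta N(r)^2. \tag{10}$$

For the second bound in (9), restart the martingale at each $j$. For (10), use the identity

$$\|M(r)\|^2-N(r)^2=2\sum_{j\le r}s_j\langle M(j-1),\omega_j\rangle.$$

Insert the predictable indicators $\mathbf 1\{\|M(j-1)\|\le2N(j-1)\}$ and apply Lemma B.1 with $V=CN(r)^2/\sqrt d$. Induction on $r$ then shows that all the indicators equal one.

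Since $K\eta\le1$, (9) and (10) give, for $j\le r$,

$$\langle PM(j),PM(r)\rangle\ge N(j)^2-4\eta N(j)N(r).$$

Set $I=\sum_{t,t'}\gamma_t\gamma_{t'}\min\{N_t,N_{t'}\}^2$ and $\Sigma=\sum_t\gamma_tN_t$. Because the weights are nonnegative, $\|E\|^2\ge I-4\eta\Sigma^2$.

Split the values $N_t$ into $O(\ell)$ dyadic classes. Within a class, $\min\{N_t,N_{t'}\}^2\ge N_tN_{t'}/2$. Cauchy–Schwarz gives $\Sigma^2\le C\ell I$, and hence $\|E\|^2\ge(1-\tau)^2I$. Also $I\ge W^2\|g\|^2(\sum\gamma_t)^2$. This proves (8).

**Parallel terms, case 1.** Sums over $y_j$ below include only (Random) updates up to iteration $t$. Apply Lemma B.2 with $b_j=\|y_j\|^2$ and $p=d^{-1/4}$, for the $O(\ell)$ dyadic values of $\lambda$ needed to cover the range of $d/N_t^2$. Choose one with $1/2<\lambda N_t^2/d\le1$. Since $\sum b_jY_j\le N_t^2/d$,

$$\frac\lambda{12}\sum b_j\le e^2\sqrt d,\qquad\text{so}\qquad\sum\|y_j\|^2\le CN_t^2/\sqrt d.$$

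Lemma B.1, with the filtration before each $\varrho_j$ is revealed, now gives $\|\Lambda_t\|\le C\ell d^{-1/4}N_t$. Lemma B.3 gives $|\alpha|\le\tau$.

**Parallel terms, case 2.** Let $\Pi$ be $P$ or one of the $u_iu_i^\top$. By Lemma 1, $b_j=\|\Pi y_j\|^2\le C$. Lemma B.2 with $\lambda=1$ and $p=Q^{-10}$ gives $\sum b_j\le C(N_t^2/d+\ell)$. By Lemma B.1,

$$\|\Pi\Lambda_t\|\le C\ell d^{-1/2}N_t+C\ell^{3/2}.$$

Take a union bound over $\Pi$. Lemma B.3 gives $|\alpha|\le C\ell$.

In both cases, (7) follows from (6), (9) and Lemma 1. In case 1 we use $(1+\tau)(1+19\tau)+\tau\le1+22\tau$. ∎

### C.4 Final proof for Part III

*Proof of Lemma 3.* Use case 1 if $k>c_1d/\ell^3$, so that $m=1$. The dimension condition then ensures $k\ge C\ell$. Otherwise use case 2.

Let $\xi=C\nu\sqrt\ell$, with $C$ from (8). Choosing first $c_1$ small and then the dimension constant large gives $m\xi^2\le\tau^2$ in both cases.

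Fix a block starting at $t'$, and number its epochs $s=1,\dots,m$. For an iterate $x_t$ produced in the block, let $\Gamma_s,\Sigma_s,E_s$ be the sums of $\gamma_r$, $\gamma_rN_r$ and $\gamma_rPM_r$ over the iterations $r<t$ of epoch $s$. Put

$$\Gamma=\sum_s\Gamma_s,\qquad Z^2=\sum_s\|E_s\|^2.$$

**Step 1: checkpoint errors outweigh the gradient.** We claim that, except with probability $C\ell d^{-1/4}$, all such $t$ satisfy

$$\Big(\sum_sW_s^2\Gamma_s^2\Big)^{1/2}\ge(1+100\tau)D\,\Gamma. \tag{11}$$

In case 1, Lemma B.3 gives

$$W_1^2\ge(1-\tau)(1+1000\tau)\ge(1+100\tau)^2(1+22\tau)^2,$$

which proves the claim.

In case 2, put $\bar W_s=\max\{W_s,W_{s-1},W_{s-2}\}$ if $k\le2$ and $s\ge3$. Otherwise put $\bar W_s=W_s$. Truncating the sums at $t$ preserves Assumption 4, so

$$\sum_s\bar W_s^2\Gamma_s^2\le(1+4+16)\sum_sW_s^2\Gamma_s^2.$$

Let $X_s=\theta/\bar W_s^2$. We show that $\sum X_s\le Cm$ with the required probability. If $k\ge C\ell$, this follows from Lemma B.3(1).

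Otherwise $m\ge cd/\ell^4$. By Lemma B.3(2), $\Pr(X_s>x)\le Cx^{-3/2}$, apart from $s=1,2$ when $k\le2$. Those two variables are at most $m$ except with probability $Cm^{-1/2}$. All remaining variables are also at most $m$ except with probability $Cm^{-1/2}$.

Truncated at $m$, the remaining variables have means at most $C$ and second moments at most $C\sqrt m$. They are independent when their indices differ by at least three. Chebyshev's inequality gives $\sum X_s\le Cm$ except with probability $Cm^{-1/2}\le C\ell d^{-1/4}$.

By Cauchy–Schwarz and $\theta\ge d/(2k)$,

$$\Gamma^2\le\frac{Cm}\theta\sum_sW_s^2\Gamma_s^2\le\frac{Cc_1}{\ell^3}\sum_sW_s^2\Gamma_s^2,$$

where $C$ does not depend on $c_1$. Since $D^2=C\ell^3$, a small $c_1$ gives (11). Combining (8) and (11) yields

$$D\Gamma\le(1-3\tau)Z. \tag{12}$$

**Step 2: different epochs cannot cancel.** Define $S_0=Px_{t'}$ and $S_s=S_{s-1}-E_s$. If $E_s\ne0$, all earlier epochs are complete. Then $S_{s-1}$ is known before epoch $s$ and does not depend on $t$. Use this vector as $S$ in Lemma C.1.

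Since $PS_{s-1}=S_{s-1}$, (7) and (8) give $|\langle S_{s-1},E_s\rangle|\le\xi\|S_{s-1}\|\|E_s\|$. By Young's inequality,

$$\|S_s\|^2\ge(1-\xi^2/\tau)\|S_{s-1}\|^2+(1-\tau)\|E_s\|^2.$$

As $(1-\xi^2/\tau)^m\ge1-\tau$, we get $\|S_m\|\ge(1-\tau)Z$. Also $\nu\sum_s\Sigma_s\le\xi\sqrt m\,Z\le\tau Z$. Thus (7) and (12) imply

$$\|Px_t\|\ge\|S_m\|-D\Gamma-\nu\sum_s\Sigma_s\ge\tau Z.$$

**Step 3: conclusion.** In a gate, $\|Px_t\|\le0.4$, so $Z\le1/\tau$. By (7) and (12),

$$\sum_{r=t'}^{t-1}\gamma_r\max_i|\langle u_i,v_r\rangle|\le CD\Gamma+2\tau Z\le C.$$

Over the first $K$ blocks, the total failure probability is at most $CK\ell d^{-1/4}\le0.05$. ∎

## D Proofs of the remaining results

### D.1 Proof of Theorem 2

Use the constant radius $\delta\epsilon/(500dLT)$, so that (2) holds with bound $\zeta=\delta\epsilon/500$. Write $g_t=\mathbb E\|\nabla f(x_t)\|^2$.

**(1)** Take a checkpoint at every iteration, with $\gamma=1/(4(1+\theta)L)$. Smoothness gives

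$$\mathbb E[f(x_{t+1})-f(x_t)]\le-\gamma g_t+\gamma(g_t/4+\zeta^2)+L\gamma^2\big((1+\theta)g_t+\zeta^2\big).$$

Hence $T^{-1}\sum g_t\le2\Delta/(\gamma T)+3\zeta^2$. Choose $T=\lceil16(1+\theta)H\rceil$. The cost is $n(k+1)T=O(ndH)$.

**(2)** Put $\sigma=\delta/4$ and $\gamma=1/(2Ld\sqrt n)$. At iteration $t$, independently take a checkpoint with probability

$$\pi_t=\max\Big\{\frac1{nd},\frac{1+\sigma}{1+\sigma+\sigma t}\Big\}.$$

Otherwise use (Random) with $b=1$. For $e_t=\mathbb E\|v_t^0-\nabla f(x_t)\|^2$ and $V_t=\mathbb E\|v_t\|^2$, conditional unbiasedness gives

$$e_t\le\pi_t\theta g_t+(1-\pi_t)(e_{t-1}+dL^2\gamma^2V_{t-1}).$$

A term introduced at time $t$ enters $\sum e_t$ with weight $\lambda_t$, where $\lambda_{T-1}=1$ and $\lambda_t=1+(1-\pi_{t+1})\lambda_{t+1}$. Backward induction gives $\lambda_t\le\min\{nd,1+\sigma+\sigma t\}$. Therefore $\pi_t\lambda_t\le1+\sigma$, and

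$$\sum e_t\le(1+\sigma)\theta\sum g_t+\tfrac14\sum V_t.$$

Smoothness, the identity $2\langle\nabla f,v\rangle=\|\nabla f\|^2+\|v\|^2-\|v-\nabla f\|^2$, and Young's inequality give

$$\sum g_t\le\frac{2\Delta}\gamma-\frac12\sum V_t+(1+\sigma)\sum e_t+(1+\sigma^{-1})T\zeta^2.$$

Since $(1+\sigma)^2\theta\le1-\delta/2$,

$$\frac1T\sum g_t\le\frac{8d\sqrt nL\Delta}{\delta T}+\frac{10\zeta^2}{\delta^2}.$$

Choose $T=\lceil16d\sqrt nH/\delta\rceil$. As $\sum\pi_t\le T/(nd)+C\ell$, the expected cost is at most $C(T+nd\ell)$. ∎

### D.2 Proof of Proposition 1

Put $r=8\sqrt T/(dn^{1/4})\ge8$ and $s=2/(3r)$. Take $x_0=0$ and $f_i(x)=\phi(\langle\mathbf e_1,x\rangle)$. Here $\phi'=-s$ on $(-\infty,r]$, $\phi'=0$ on $[2r,\infty)$, and $\phi'$ is linear in between. This instance is convex, with gap $1$ and smoothness constant $s/r=d^2\sqrt n/(96T)$.

First run the algorithm on the linear function $-s\langle\mathbf e_1,x\rangle$. All recursive corrections vanish, so $v_t=-sd\langle\mathbf e_1,\rho\rangle\rho$, where $\rho$ is the latest checkpoint direction. Thus

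$$-\langle\mathbf e_1,v_t\rangle=\|v_t\|^2/(sd),\qquad\mathbb E\|v_t\|^2=s^2d.$$

The first coordinate is nondecreasing. By (3) and Jensen's inequality,

$$\mathbb E\langle\mathbf e_1,x_T\rangle=\frac1{sd}\,\mathbb E\sum_{t<T}\gamma_t\|v_t\|^2\le\frac{2\,\mathbb E\big(\sum_{t<T}\|v_t\|^2\big)^{1/2}}{s\,d^{3/2}n^{1/4}}\le\frac r4.$$

With probability at least $1/2$, that coordinate stays at most $r/2$. Since $\mu_t\le1$, all queries then lie in the linear region, and the runs on the two functions agree. The expected average gradient norm is therefore at least $s/2=dn^{1/4}/(24\sqrt T)$. ∎

### D.3 Proof of Proposition 2

Let $f_\mu$ be the average of $f$ over a ball of radius $\mu$. We use the standard facts $\mathbb E[d\,\partial_\mu f(x;\rho)\rho]=\nabla f_\mu(x)$ and $\|\nabla f_\mu-\nabla f\|\le L\mu$.

Consider the mean square of $v_t-\nabla f_{\mu_t}(x_t)$.

- Initially it is at most $\frac94dL^2\mu_0^2$.
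- A recursive update adds a conditionally centered error. It increases the mean square by at most $2dL^2\mathbb E\|x_t-x_{t-1}\|^2+2d^2L^2\mu_{t-1}^2$.
- A correction projects the error onto $(\rho')^\perp$ and adds an orthogonal vector of norm at most $\frac32L\mu_t$. It multiplies the mean square by $1-1/d$ and adds at most $\frac94L^2\mu_t^2$.

Each added term has total weight at most $n\sum_{j\ge0}(1-1/d)^j=nd$ over time. Set

$$\mathcal D=\mathbb E\sum_{t<T}\gamma_t^2\|v_t\|^2,\qquad\mathcal E=\mathbb E\sum_{t<T}\|v_t-\nabla f(x_t)\|^2.$$

Since $\sum\mu_t^2\le\pi^2/(6d^2n)$, we obtain $\mathcal E\le4nd^2L^2\mathcal D+18dL^2$.

Let $X=\mathbb E(1+n^{-1/2}\sum_{t<T}\|v_t\|^2)^{1/2}$, which is finite because the steps have bounded length. By (3), an integral comparison and Jensen's inequality,

$$\mathcal D\le\frac{2\log X}{d\sqrt n},\qquad\mathbb E\sum_{t<T}\gamma_t\|v_t\|^2\ge\frac{X-1}{\sqrt d}.$$

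In particular, $\mathcal E\le18d\sqrt nL^2(1+\log X)$. Smoothness and Cauchy–Schwarz give

$$\frac{X-1}{\sqrt d}\le\Delta+\sqrt{\mathcal E\mathcal D}+\frac L2\mathcal D\le\Delta+7L(1+\log X).$$

Apply $b(1+\log X)\le X/2+b\log(2b)$ with $b=7\sqrt dL$. It follows that both $X$ and $\sqrt dL(1+\log X)$ are at most $C(1+\sqrt d\Delta+\sqrt dL\log(2+dL))$. The result now follows from

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\frac{n^{1/4}X+\sqrt{\mathcal E}}{\sqrt T}.\qquad∎$$
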